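\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\osc}{osc}

\title{A Sharp Exponential Turnpike for All Utilities of Bounded Risk Aversion in Mixing Jump Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study expected utility maximization on the real line in incomplete jump-diffusion models with zero interest and bounded coefficients driven by a uniformly mixing state. Of the utility we assume only that its absolute risk aversion is bounded and bounded away from zero. We impose two conditions on the gains of the exponential investor, and verify them for regime-switching and several path-dependent models. The dual value function then stays within a constant of a solution of the heat equation, uniformly in the horizon $T$, and their derivatives differ by $O(T^{-1/2})$. On any fixed time interval, the pure investment strategy is therefore within $O(T^{-1/2})$ of that of an exponential investor whose risk tolerance is an explicit Gaussian integral. This order is sharp. With a bounded liability of fixed maturity, the optimal wealth and the pricing measure also become those of the exponential investor. In the pure jump model this last statement can fail.
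\end{abstract}

\section{Introduction}

For a general utility $U$ on the real line, the optimal portfolio can be described by a fully coupled forward backward system. This was shown by Horst et al.\ \cite{HHIRZ} in Brownian models, by Santacroce and Trivellato \cite{ST} for continuous semimartingales, and by Santacroce, Siri and Trivellato \cite{SST} in jump-diffusion models. Fromm and Imkeller \cite{FI} solved the system in a Markovian Brownian setting. The description is implicit, and says little about what the investor actually does.

For exponential utility the system decouples. In Section 4 of \cite{SST} an explicit solution is also obtained when $U'(X_t)e^{A_t}$ is a martingale for an absolutely continuous process $A$, that is, when marginal utility keeps its shape as the horizon moves. The example given there is again exponential. This suggests asking which shape an arbitrary utility takes as the horizon recedes, and how fast.

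We answer this question for every $U$ whose risk tolerance $-U'/U''$ lies in an interval $[a,b]\subset(0,\infty)$. No behaviour at infinity is assumed. The market satisfies conditions (A2)--(A5) below. With $\zeta$ standard normal, put
\begin{equation}\label{u}
f(g)=(U')^{-1}(e^{-g}),\qquad u(t,g)=\E f(g+s\sqrt t\,\zeta),
\end{equation}
where $s^2$ is the long-run variance rate of the gains of the exponential investor under her pricing measure. For an initial capital $x$ define $g_T=g_T(x)$ and $\tau_T=\tau_T(x)\in[a,b]$ by
\begin{equation}\label{tau}
u(T,g_T)=x,\qquad \tau_T=\partial_g u(T,g_T).
\end{equation}
We prove the following.
\begin{itemize}
\item The dual value function, suitably normalized, differs from $u(T,\cdot)$ by $O(1)$, and its derivative differs from $\partial_gu(T,\cdot)$ by $O(T^{-1/2})$ (Theorems \ref{T1} and \ref{T2}).
\item Without liability, the optimal wealth on a fixed interval is within $O(T^{-1/2})$ of that of the exponential investor with risk tolerance $\tau_T$. The estimate holds for every large $T$, uniformly in $x$ and in $U$. With a bounded liability of fixed maturity we obtain convergence along sequences on which $\tau_T$ converges, and the same rate if the exponential hedge has bounded jumps (Theorem \ref{T3}).
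\end{itemize}
The market enters $\tau_T$ only through $s^2T$, and $\tau_T$ need not converge. For $U(x)=-e^{-x}-e^{-2x}$ it does, and the limiting risk aversion is about $1.44$ in every market we consider.

The closest earlier results are the portfolio turnpike theorems; see Huberman and Ross \cite{HR}, Dybvig, Rogers and Back \cite{DRB} and, for incomplete markets, Guasoni, Kardaras, Robertson and Xing \cite{GKRX}. Rates are given in \cite{BZ} and \cite{Rates}. These works concern utilities on the half line which are asymptotically isoelastic, in markets where the safe asset grows, and the limit is read off the tail of $U$. Here the safe asset does not grow and no tail is given. The exponential shape is produced by averaging. We know of no earlier turnpike theorem of this kind. Xing \cite{X} proved stability of the exponential problem on a fixed horizon for marginal utilities that are comparable to an exponential one. That comparability is not available here, although our last step uses the same supermartingale properties.

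The heat equation is classical in the Black--Scholes model (see, e.g., \cite{MZ}). In an incomplete market the dual problem is nonlinear, and the point is to bound the effect of the nonlinearity independently of $T$. We use correctors as in the perturbed test function method \cite{E}, and a squared gradient term as in Bernstein's method. The derivative estimate comes from averaging a bounded martingale over half of the horizon. We also use that the value function inherits bounds on risk aversion, an observation due to Kramkov and S\^irbu \cite{KS} on the half line. The $BMO$ argument for exponential utility goes back to \cite{GR}.

Section 2 describes the model, the exponential benchmark and the dual problem. Section 3 contains the main theorems. Section 4 treats the pure jump model, where a resonance appears. Section 5 computes the limit for utilities with exponential tails and shows that the rate is sharp. The properties of the benchmark are proved in the Appendix.

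\section{Model settings and preliminary results}

Let $W$ be a multidimensional Brownian motion. Let $N^1,\dots,N^k$ be Poisson processes with intensities $\nu_j$ and compensated versions $\tilde N^j$. Let $\Xi_0$ be a random variable with law $\lambda$ on a standard Borel space $E$. All of these are independent, they generate the completed filtration $(\F_t)_{t\ge0}$, and $\E_t=\E[\,\cdot\,|\F_t]$. The interest rate is zero. The risky assets have the vector of returns
\[
dR_t=\mu_t\,dt+\sigma_t\,dW_t+\textstyle\sum_j\eta^j_t\,d\tilde N^j_t,
\]
with bounded predictable coefficients. The amounts $\pi$ invested in them give the wealth $X=x+\int\pi\,dR$. For a bounded $\F_T$-measurable $H$, the problem is to maximize $\E U(X_T+H)$. We assume:
\begin{description}
\item[(A1)] $U\in C^2(\R)$, $U'>0$ and $0<a\le -U'/U''\le b<\infty$. We normalize $U(+\infty)=0$.
\item[(A2)] $\mu$ does not vanish identically on $[0,1]$. There are bounded predictable $q$ and $\kappa^j$, with $\kappa^j$ bounded away from zero, such that
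\begin{equation}\label{mart}
\mu+\sigma q+\textstyle\sum_j\nu_j\eta^j(\kappa^j-1)=0.
\end{equation}
\item[(A3)] Let $\omega_n$ be the path of increments of $(W,N)$ on $[n-1,n]$. There is a measurable map $\Gamma$ such that, with $\Xi_n=\Gamma(\Xi_{n-1},\omega_n)$, the coefficients on $(n-1,n]$ are one fixed predictable functional of $(\Xi_{n-1},\omega_n)$. For some $c_0>0$ and all $\xi\in E$, the law of $\Gamma(\xi,\omega_1)$ lies between $c_0\lambda$ and $\lambda/c_0$.
\end{description}
Condition (A3) covers constant coefficients, irreducible finite-state chains driven by $N$, and smooth uniformly elliptic factors on a torus. With $\Xi_n=\omega_n$, it also covers arbitrary measurable functionals of the increments over the last unit of time. It does not cover Ornstein--Uhlenbeck factors. The letters $C,c$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on the market and on $a,b$.

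The kernels $(q,\kappa)$ define the density process $Z^0$ of a martingale measure. All positive and negative conditional moments of $Z^0_{t'}/Z^0_t$ are bounded when $t'-t$ is. Let $\mathcal Z_{t,T}$ be the set of ratios $Z=Z_T/Z_t$ of densities of equivalent local martingale measures such that $\E_t[Z\log Z]<\infty$.

We use the admissible class of Owen and \v Zitkovi\'c \cite{OZ}: the gains $\int\pi\,dR$ must be a supermartingale under every local martingale measure of finite entropy. By \cite[Theorems 1.8 and 1.9, Proposition 4.1]{OZ}, the following holds under (A1) and (A2).
\begin{description}
\item[(D)] There is an optimal wealth process $X$. The martingale $\alpha_t=\E_tU'(X_T+H)$ is proportional to the density process of an equivalent local martingale measure of finite entropy, under which $X$ is a martingale. The optimal value is also the supremum over gains processes that are bounded below.
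\end{description}
A nontrivial $\F_0$ is accommodated by adding a period without trading before time $0$. By pasting with $Z^0$, admissible gains satisfy $\E_t[Z(X_T-X_t)]\le0$ for all $Z\in\mathcal Z_{t,T}$.

\begin{lemma}\label{Lexp}
Assume (A2). Let $\xi$ be bounded and $\F_n$-measurable, and let $J$ be the optimal gains process for $\E[-e^{-J_n-\xi}]$. The corresponding density process, normalized by $\bar Z_0=1$, is
\begin{equation}\label{y}
\bar Z_t=e^{y_0-y_t-J_t},\qquad y_t=\essinf_{Z\in\mathcal Z_{t,n}}\E_t[Z(\log Z+\xi)],
\end{equation}
and $|y|\le\|\xi\|_\infty+Cn$. If $J$ has bounded jumps, it is a $BMO$ martingale under $\bar Z_n\Pb$. Its norm is controlled by $n$, $\|\xi\|_\infty$ and the bound on the jumps.
\end{lemma}

\begin{proof}
Define $y_t=-\log\E_t e^{-J_n-\xi}-J_t$. Then $\log(\bar Z_n/\bar Z_t)+\xi=y_t-(J_n-J_t)$. Relative entropy is nonnegative and $J$ is admissible, so $\E_t[Z(\log Z+\xi)]\ge y_t$, with equality for $Z=\bar Z_n/\bar Z_t$. Testing with $Z^0$ bounds $y$.

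Under $\bar Z_n\Pb$, the conditional mean of $e^{J_n-J_t}=e^{y_t-y_n}\bar Z_t/\bar Z_n$ is bounded, at every stopping time $t$. Since $J$ is a martingale, the conditional mean of $|J_n-J_t|$ is bounded too. Together with bounded jumps, this is the $BMO$ property.
\end{proof}

The benchmark is the stationary solution of the exponential problem. It plays the role of the solution of an ergodic backward equation, as in \cite{LZ}.

\begin{proposition}\label{Pstat}
Assume (A2) and (A3). There are a constant $h>0$, a bounded function $v$ on $E$, a bounded process $(v_t)$ with $v_n=v(\Xi_n)$ at integer times, and a strategy $\vartheta$, with the following properties.
\begin{enumerate}
\item[(a)] On each period, $\vartheta$ and $(v_t)$ are fixed functionals of $(\Xi_{n-1},\omega_n)$. With $G=\int\vartheta\,dR$, the process
\[
Z^*_t=\exp(ht+v_0-v_t-G_t)
\]
is the density process of a martingale measure $\Q$. On $[0,1]$, $G$ and $Z^*$ are the processes of Lemma \ref{Lexp} for $\xi=v(\Xi_1)$, and $G\not\equiv0$.
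\item[(b)] The transition operator $\mathcal P$ of $(\Xi_n)$ under $\Q$ satisfies $\mathcal P1_B\ge c$ whenever $\lambda(B)\ge1/2$. It has an invariant law $\lambda^*\sim\lambda$, and $\|\mathcal P^n\chi-\lambda^*(\chi)\|_\infty\le Ce^{-cn}\|\chi\|_\infty$.
\end{enumerate}
\end{proposition}

Our last two assumptions concern $G$.
\begin{description}
\item[(A4)] $G$ has bounded jumps.
\item[(A5)] There are $m\in\mathbb N$, $\ell,c>0$ and a probability kernel $\mathfrak m$ from $E$ to $\R\times E$ such that, for all measurable $\varphi\ge0$,
\[
\E^\Q_0\varphi(G_m,\Xi_m)\ge c\int\!\!\int_0^\ell\varphi(y+r,\xi)\,dr\;\mathfrak m(\Xi_0,dy\,d\xi).
\]
\end{description}
Both can be checked without solving the exponential problem.

\begin{proposition}\label{Pcheck}
Assume (A2) and (A3). Write $W=(W',W'')$ and $\sigma=(\sigma',\sigma'')$. Suppose that $W'$ enters neither $\Gamma$ nor the coefficients, and that $\sigma'\sigma'^{\top}$ is positive definite. Then (A5) holds. If moreover $\eta=0$ or $\sigma''=0$, then (A4) holds.

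When $\sigma''=0$ and $\xi$ does not depend on $W'$, the jumps of $J$ in Lemma \ref{Lexp} are bounded in terms of $n$ and $\|\xi\|_\infty$.
\end{proposition}

The case $\sigma''=0$ includes all regime-switching jump-diffusions with nondegenerate volatility, and those whose coefficients depend on the recent history of the jumps and of untraded noise. The case $\eta=0$ includes stochastic volatility models with an imperfectly correlated factor. For jump-diffusions whose coefficients depend on a traded Brownian motion, (A4) remains an assumption.

From now on (A2)--(A4) are in force. We write $\Delta_{j+1}=G_{j+1}-G_j$. By Lemma \ref{Lexp} and the energy inequalities \cite[Chapter VII]{DM}, there is $\eps_0>0$ such that
\begin{equation}\label{expmom}
\E^\Q_j\exp\big(\eps_0([G]_{j+1}-[G]_j)\big)\le2 .
\end{equation}
Hence $m_i(\Xi_0)=\E_0^\Q G_1^i$ is bounded for each $i$. The constant in \eqref{u} is $s^2=\lambda^*(m_2)>0$.

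Let $\mathcal D_{n,T}=\{ZZ^*_n/Z^*_T:Z\in\mathcal Z_{n,T}\}$. For $D\in\mathcal D_{n,T}$, put $\E^D_n[\,\cdot\,]=\E^\Q_n[D\,\cdot\,]$ and $\Hh(D)=\E^D_n\log D$. We often use the entropy inequality
\begin{equation}\label{gibbs}
\E^D_n\xi\le\Hh(D)+\log\E_n^\Q e^{\xi}.
\end{equation}
The set $\mathcal D_{n,T}$ consists exactly of the martingale densities with respect to $\Q$ for which $\Hh(D)<\infty$. Indeed, $\sup_{n\le t\le T}\log(Z^*_t/Z^*_n)$ has an exponential tail under $\Pb$. So the local martingale $G$ is a supermartingale under any $Z\in\mathcal Z_{n,T}$, which gives $\Hh(D)<\infty$. Conversely, if $\Hh(D)<\infty$, then \eqref{expmom} and \eqref{gibbs} give
\begin{equation}\label{G2}
\E^D_n\big([G]_{(j+1)\wedge T}-[G]_j\big)\le C(1+\Hh(D)),\qquad n\le j<T.
\end{equation}
Thus $G$ is a square integrable martingale under $D\Q$, and $Z$ has finite entropy. In particular, $G$ is optimal in Lemma \ref{Lexp} for $\xi=v_n$, for every $n$.

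We now normalize the dual problem. Let $\tilde U(y)=\sup_x(U(x)-xy)$ and
\[
F(g)=-e^g\tilde U(e^{-g})=\int_0^\infty e^{-r}f(g+r)\,dr .
\]
By (A1), $f'$ and $F'$ take values in $[a,b]$, and $F-F'=f$. For integers $n\le T$ define
\begin{equation}\label{Fn}
F_n(g)=\esssup_{D\in\mathcal D_{n,T}}\E^D_nF\big(g+G_T-G_n+v_T-\log D\big).
\end{equation}
This is the usual dual value function in other coordinates:
\begin{equation}\label{dual}
\essinf_{Z\in\mathcal Z_{n,T}}\E_n\tilde U(yZ)=-yF_n(g),\qquad y=e^{-g-v_n-h(T-n)} .
\end{equation}

\begin{lemma}\label{Ldual}
Assume (A1)--(A4).
\begin{enumerate}
\item[(a)] $F_n(g)$ is a function of $(T-n,g,\Xi_n)$ with Lipschitz derivative in $g$. With $f_n=F_n-F_n'$, we have $a\le F_n'\le b$ and $a\le f_n'\le2b$. For $y>0$,
\begin{equation}\label{conc}
yF_n(g-\log y)\le F_n(g)+(y-1)f_n(g)-a(y\log y-y+1).
\end{equation}
\item[(b)] For $n+1\le T$,
\[
\E^\Q_nF_{n+1}(g+\Delta_{n+1})\le F_n(g)\le\esssup_{d\in\mathcal D_{n,n+1}}\E^d_nF_{n+1}(g+\Delta_{n+1}-\log d).
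\]
\item[(c)] Let $H$ be $\F_n$-measurable, let $X,\alpha$ be as in (D), and put $L_n=-\log\alpha_n-v_n-h(T-n)$. Then
\begin{equation}\label{foc}
X_n+H=f_n(L_n),\qquad \E_nU(X_T+H)=-\alpha_nF_n'(L_n).
\end{equation}
The supremum defining $F_n(L_n)$ is attained at $D=\alpha_TZ^*_n/(\alpha_nZ^*_T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The dependence on $\Xi_n$ and $T-n$ alone follows from Lemma \ref{Lloc} in the Appendix. Each function under the supremum in \eqref{Fn} has derivative in $[a,b]$ and second derivative at least $-b$. Both properties pass to the supremum.

For $Y=yZ$ we have
\[
\E_n\tilde U(Y)-ay\log y=\E_n[\tilde U(Y)-aY\log Y]+a\,\E_n[Y\log(Y/\E_nY)].
\]
Both terms are convex in $Y$, the first because $\tilde U''(y)\ge a/y$. Minimizing over $Z$ shows that \eqref{dual} minus $ay\log y$ is convex in $y$. This is equivalent to $F_n'-F_n''\ge a$, and gives \eqref{conc} and the remaining bounds.

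(b) For the second inequality, factor $D$ at time $n+1$ and condition on $\F_{n+1}$. For the first, use $\Q$ on the first period and a nearly optimal density afterwards. This is possible because densities can be pasted along $\F_{n+1}$-measurable sets.

(c) For $y>0$ and $Z\in\mathcal Z_{n,T}$,
\[
\E_n\tilde U(yZ)\ge\E_n[U(X_T+H)-yZ(X_T+H)]\ge\E_nU(X_T+H)-y(X_n+H),
\]
with equality for $y=\alpha_n$ and $Z=\alpha_T/\alpha_n$. By \eqref{dual}, $g\mapsto e^{-g}(X_n+H-F_n(g))$ is minimal at $L_n$. Differentiating gives \eqref{foc}.
\end{proof}

\section{Jump-diffusion model}

Primes denote derivatives in $g$. We begin with a central limit estimate whose error is bounded in $T$ and which holds under all martingale measures at once. It is essential that the entropy appears with an arbitrarily small coefficient.

\begin{lemma}\label{Lclt}
Assume (A2)--(A4). For every $\theta>0$ there is $C_\theta$ such that
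\[
\big|\E^D_0\varphi(g+G_T)-\E\varphi(g+s\sqrt T\zeta)\big|\le\theta\,\Hh(D)+C_\theta
\]
for all $1$-Lipschitz $\varphi$, all $g\in\R$, all $T\ge0$ and all $D\in\mathcal D_{0,T}$.
\end{lemma}

\begin{proof}
In this proof $u(t,g)=\E\varphi(g+s\sqrt t\zeta)$. Thus $\partial_tu=s^2u''/2$ and $|\partial_g^iu|\le C_it^{-(i-1)/2}$ for $i\ge1$. By Proposition \ref{Pstat}(b), there are bounded functions $\chi_2,\chi_3$ and a constant $k_3$ with
\[
\chi_2-\mathcal P\chi_2=\tfrac12(m_2-s^2),\qquad
\chi_3-\mathcal P\chi_3=\tfrac16m_3+\E_0^\Q[G_1\chi_2(\Xi_1)]-k_3 .
\]
For $\Lambda\ge0$ and $t\ge\max(1,\Lambda^2)$, put
\[
p=u+k_3t\,u'''-\Lambda(u')^2,\qquad w(t,g,\xi)=p+\chi_2(\xi)p''+\chi_3(\xi)p''' .
\]
We have $|\partial_g^i(p-u)|\le C_i(1+\Lambda)t^{-i/2}$ for $i\ge0$. So $p$ obeys the same derivative bounds as $u$, with constants independent of $\Lambda$. In all these bounds a time derivative counts as two space derivatives. Direct differentiation gives
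\begin{equation}\label{pt}
\partial_tp=\tfrac12s^2p''+k_3p'''+\Lambda s^2(u'')^2+O\big((1+\Lambda)t^{-3/2}\big).
\end{equation}

Consider the hedging error over one period,
\begin{equation}\label{e}
e=w(t,g+G_1,\Xi_1)-w(t+1,g,\Xi_0)-\int_0^1p'(t,g+G_{r-})\,dG_r .
\end{equation}
Taylor's formula and the choice of $\chi_2,\chi_3$ give
\[
\E^\Q_0w(t,g+G_1,\Xi_1)=w(t,g,\Xi_0)+\tfrac12s^2p''+k_3p'''+O(t^{-3/2}).
\]
Also $w(t+1,g,\xi)-w(t,g,\xi)=\partial_tp+O(t^{-3/2})$. By \eqref{pt},
\begin{equation}\label{emean}
\E^\Q_0e=-\Lambda s^2u''(t,g)^2+O\big((1+\Lambda)t^{-3/2}\big).
\end{equation}
Let $G^*=\sup_{r\le1}|G_r|$. By It\^o's formula, $p(t,g+G_1)-p(t,g)$ differs from the integral in \eqref{e} by at most $\frac12[G]_1\sup_{|y|\le G^*}|p''(t,g+y)|$. Bounding the other terms directly, we get
\begin{equation}\label{esize}
|e|\le C(1+[G]_1)\min\big\{t^{-1/2},\ |u''(t,g)|+(1+\Lambda)t^{-1}(1+G^*)\big\},
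\end{equation}
with $C$ independent of $\Lambda$.

Fix $\gamma=2/\theta$. For large $t$, \eqref{esize} gives $\gamma|e|\le\eps_0(1+[G]_1)/2$. We use $\exp z\le1+z+z^2\exp|z|$, together with \eqref{expmom} and the inequalities of H\"older and Burkholder, to obtain
\[
\E_0^\Q\exp(\gamma e)\le1+(C\gamma^2-\gamma\Lambda s^2)\,u''(t,g)^2+C_{\gamma,\Lambda}t^{-3/2}.
\]
Choose $\Lambda=C\gamma/s^2$, which removes the middle term. Then choose $t_0$ so that the estimate holds for all $t\ge t_0$.

Let $M=\lfloor T\rfloor$. For $j<M$, apply the estimate on $[j,j+1]$ at the point $g+G_j$, with $t=t_0+M-j-1$. Apply \eqref{gibbs} to each one-period factor of $D$, and sum. The stochastic integrals have mean zero by \eqref{G2}, and the one-period entropies add up to at most $\Hh(D)$ in mean. Since $\sum t^{-3/2}<\infty$,
\[
\E^D_0w(t_0,g+G_M,\Xi_M)\le w(t_0+M,g,\Xi_0)+\tfrac\theta2\Hh(D)+C_\theta .
\]
Now $|w(t_0,\cdot)-\varphi|\le C_\theta$ and $|w(t_0+M,\cdot)-u(T,\cdot)|\le C_\theta$. By \eqref{G2},
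\[
\E^D_0|G_T-G_M|\le C(1+\Hh(D))^{1/2}\le\tfrac\theta2\Hh(D)+C_\theta .
\]
This proves the upper bound. Replacing $\varphi$ by $-\varphi$ gives the lower one.
\end{proof}

From here on $u$ is the function in \eqref{u}.

\begin{theorem}\label{T1}
Assume (A1)--(A4). For all $T$, all integers $n\le T$ and all $g$,
\begin{equation}\label{O1}
|F_n(g)-u(T-n,g)|\le C .
\end{equation}
Any $D$ attaining the supremum in \eqref{Fn} has $\Hh(D)\le C$. For $H=0$ and every $x$,
\[
\big|\log\big(-\E_0U(X_T)\big)+hT+g_T(x)\big|\le C .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{Ldual}(a) we may take $n=0$. We have $|F-f|\le b$ and
\[
F(z-\log D)\le F(z)-a\log D+b(\log D)^- ,
\]
while $D(\log D)^-\le1$. Lemma \ref{Lclt} with $\varphi=f/b$ and $\theta=a/(2b)$ therefore gives
\[
\E^D_0F(g+G_T+v_T-\log D)\le u(T,g)+C-\tfrac a2\Hh(D).
\]
For $D=1$, the same lemma bounds the left side below by $u(T,g)-C$. This proves the first two claims. By \eqref{foc} and \eqref{O1}, $|u(T,L_0)-x|\le C$, so $|L_0-g_T|\le C$. The last claim now follows from the second identity in \eqref{foc}.
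\end{proof}

The bound \eqref{O1} allows oscillations of order one, which would change the strategy by order one. The next theorem excludes them. Taking $m$ as the new unit of time, we assume for the rest of this section that (A5) holds with $m=1$. The properties of $G$, $v$ and $\mathcal P$ used below are unaffected. We write
\[
\eps=T^{-1/2},\qquad\psi(z)=\min(|z|,z^2).
\]

\begin{theorem}\label{T2}
Assume (A1)--(A5). For all $T>0$ and all $g$,
\[
|F_0'(g)-u'(T,g)|\le C\,T^{-1/2}.
\]
\end{theorem}

\begin{proof}
We may assume that $T$ is large. Apply (D) with $x=0$ and the bounded $\F_0$-measurable variable $H=f_0(g)$. Then $L_0=g$ by \eqref{foc}. Let $D$ be the optimal density, and let $\E^D_j$ denote conditional expectation under $D\Q$. Let $d_{j+1}$ be the factor of $D$ on $[j,j+1]$, and put $\Hh_j=\Hh(d_{j+1})$. Then
\[
L_{j+1}=L_j+\Delta_{j+1}-\log d_{j+1},\qquad\E_0^D\textstyle\sum_j\Hh_j\le C .
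\]
Since $y\,\psi(\log y)\le C(y\log y-y+1)$, we also have
\begin{equation}\label{psiH}
\E^D_j\psi(\log d_{j+1})\le C\Hh_j .
\end{equation}
By \eqref{foc}, the processes
\[
\rho_j=F_j'(L_j)\in[a,b]\qquad\text{and}\qquad F_j(L_j)=X_j+H+\rho_j
\]
are martingales under $D\Q$.

Let $M=\lfloor T/2\rfloor$ and $u_j=u(T-j,\cdot)$. Let $w_j=w(T-j,\cdot,\Xi_j)$, where $w$ is built as in Lemma \ref{Lclt} from $\varphi=f$, with $\Lambda=0$. For $j\le M$ we have $|w_j-u_j|\le C$ and $|w_j'-u_j'|+|w_j''|\le C\eps$. By Theorem \ref{T1}, the process $\beta_j=(F_j-w_j)(L_j)$ is bounded.

\smallskip\noindent\emph{Step 1: the increments of $\beta$ and $\rho$ are square summable.}
Fix $j<M$, and write $\Delta=\Delta_{j+1}$ and $d=d_{j+1}$. Then
\begin{align*}
&\big|w_{j+1}(L_{j+1})-w_{j+1}(L_j+\Delta)+u_j'(L_j)\log d\big|\\
&\qquad\le C|\log d|\min\{1,\eps(1+|\Delta|+|\log d|)\}\le C\psi(\log d)+C\eps^2(1+\Delta^2).
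\end{align*}
Next, $w_{j+1}(L_j+\Delta)-w_j(L_j)$ is the sum of a stochastic integral with mean zero and an error $e$ as in \eqref{e}. By \eqref{emean} and \eqref{esize}, $\E_j^\Q\exp(\pm e)\le1+C\eps^2$. So $|\E^D_je|\le\Hh_j+C\eps^2$ by \eqref{gibbs}. With \eqref{G2} and \eqref{psiH}, we obtain
\[
\big|\E^D_j(\beta_{j+1}-\beta_j)\big|\le C(\Hh_j+\eps^2).
\]
The sum of these drifts over $j<M$ has bounded mean. Use the identity
\[
(\beta_{j+1}-\beta_j)^2=\beta_{j+1}^2-\beta_j^2-2\beta_j(\beta_{j+1}-\beta_j)
\]
and the same identity for $\rho$. Since both processes are bounded,
\begin{equation}\label{sq}
\E^D_0\sum_{j<M}\big[(\beta_{j+1}-\beta_j)^2+(\rho_{j+1}-\rho_j)^2+\Hh_j\big]\le C .
\end{equation}

\smallskip\noindent\emph{Step 2: these increments control $\delta_j=\rho_j-u_j'(L_j)$.}
Conditionally on $\F_j$, write $(F_{j+1}-w_{j+1})(L_j+y)=\varphi(y,\Xi_{j+1})$. Both $\varphi$ and $\varphi'$ are bounded and Lipschitz in $y$. Take a smooth probability density $\varpi$ supported in $(0,\ell)$. For all $(y,\xi)$, integration by parts gives
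\[
\delta_j=\int\varpi(r)\big(\delta_j-\varphi'(y+r,\xi)\big)dr-\int\varpi'(r)\big(\varphi(y+r,\xi)-\beta_j\big)dr .
\]
Integrate against $\mathfrak m(\Xi_j,\cdot)$ and use (A5):
\[
|\delta_j|\le C\,\E_j^\Q|\varphi'(\Delta,\Xi_{j+1})-\delta_j|+C\,\E^\Q_j|\varphi(\Delta,\Xi_{j+1})-\beta_j| .
\]
We make three replacements on the right.
\begin{itemize}
\item Replacing $w_{j+1}'(L_j+\Delta)$ by $u_j'(L_j)$ in the first term costs $C\eps$.
\item Replacing $\E^\Q_j$ by $\E^D_j$ costs $C\Hh_j^{1/2}$, by Pinsker's inequality.
\item Replacing $L_j+\Delta$ by $L_{j+1}$ costs $C\,\E^D_j\min(1,|\log d|)\le C\Hh_j^{1/2}$, by \eqref{psiH}.
\end{itemize}
Therefore
\[
|\delta_j|\le C\big(\E^D_j|\rho_{j+1}-\rho_j|+\E^D_j|\beta_{j+1}-\beta_j|+\Hh_j^{1/2}+\eps\big).
\]
By \eqref{sq} and the Cauchy--Schwarz inequality, $M^{-1}\sum_{j<M}\E^D_0|\delta_j|\le C\eps$.

\smallskip\noindent\emph{Step 3: averaging.}
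Let $D_j=d_1\cdots d_j$, so that $L_j=g+G_j-\log D_j$ and $\E_0^D|\log D_j|\le C$. For $j<M$ the function $u_j'$ is $C\eps$-Lipschitz. Lemma \ref{Lclt} on $[0,j]$ and the semigroup property give
\[
\E^D_0u_j'(L_j)=\E^D_0u_j'(g+G_j)+O(\eps)=u'(T,g)+O(\eps).
\]
Since $\rho$ is a martingale, $F_0'(g)=\E_0^D\rho_j=u'(T,g)+\E_0^D\delta_j+O(\eps)$ for every $j<M$. Averaging over $j$ completes the proof.
\end{proof}

The dependence on the state disappears at the same rate.

\begin{lemma}\label{Lflat}
Assume (A1)--(A5). There are deterministic numbers $\hat g=\hat g(T,x)$, with $|\hat g-g_T|\le C$, such that for each $n$, all $T\ge T_0(n)$, all $x$ and all $y$,
\begin{equation}\label{flat}
|f_n(\hat g+y)-u(T,g_T+y)|+|F_n'(\hat g+y)-\tau_T|\le C_n\,\eps\,(1+|y|).
\end{equation}
\end{lemma}

\begin{proof}
Let $n\le\sqrt T+1$ and $c_n=F_n(g_T)-x$. This is a function of $\Xi_n$, and $|c_n|\le C$ by \eqref{O1}. By Theorem \ref{T2} and the bound $|\partial_tu'|\le C/t$, we have $|F_n'-u'(T,\cdot)|\le C\eps$. Hence
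\begin{equation}\label{cn}
\begin{aligned}
F_n(g_T+y)&=u(T,g_T+y)+c_n+O(\eps|y|),\\
F_n'(g_T+y)&=\tau_T+O(\eps(1+|y|)).
\end{aligned}
\end{equation}
Also $u(T,g_T+y)=x+\tau_Ty+O(\eps y^2)$.

Let $n\le\sqrt T$. The first inequality in Lemma \ref{Ldual}(b) gives $c_n\ge\mathcal Pc_{n+1}-C\eps$. For $d\in\mathcal D_{n,n+1}$, \eqref{conc} and \eqref{G2} give
\begin{align*}
&\E^d_nF_{n+1}(g_T+\Delta_{n+1}-\log d)\\
&\qquad\le\E^\Q_nF_{n+1}'(g_T+\Delta_{n+1})+\E^d_nf_{n+1}(g_T+\Delta_{n+1})-a\Hh(d)\\
&\qquad\le x+\E^d_nc_{n+1}+C\eps(1+\Hh(d))-a\Hh(d).
\end{align*}
For large $T$, \eqref{gibbs} and Lemma \ref{Ldual}(b) yield
\begin{equation}\label{sand}
\mathcal Pc_{n+1}-C\eps\le c_n\le\tfrac a2\log\mathcal Pe^{2c_{n+1}/a}+C\eps .
\end{equation}
The function $c_{n+1}$ lies on one side of the midpoint of its essential range on a set of $\lambda$-measure at least $1/2$. Since it is bounded by $C$, Proposition \ref{Pstat}(b) and \eqref{sand} give
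\[
\osc c_n\le(1-c)\osc c_{n+1}+C\eps .
\]
So $\osc c_n\le C\eps$ for $n\le\sqrt T/2$. Put $c_*=\essinf c_0$. Using \eqref{sand} again, $|c_n-c_*|\le C_n\eps$. Now \eqref{flat} follows from \eqref{cn}, with $\hat g=g_T+1-c_*/\tau_T$.
\end{proof}

We come to the main result. Fix an integer $n\ge1$ and a bounded $\F_n$-measurable liability $H$. For $\tau\in[a,b]$, let $J^\tau,y^\tau,Z^\tau$ be given by Lemma \ref{Lexp} with $\xi=H/\tau+v_n$, and let $\Q^\tau=Z^\tau_n\Pb$. Then $x+\tau J^\tau$ is the wealth of the long-run exponential investor with risk tolerance $\tau$ and liability $H$. If $H=0$, then $J^\tau=G$ and $\Q^\tau=\Q$.

Let $X$ and $\alpha$ be the optimal wealth and marginal utility of the investor $U$ with data $(T,x,H)$. We compare the two investors' wealth, pricing measure and value through
\begin{align*}
\mathcal E(T,x,\tau)={}&\sup_{t\le n}\E^{\Q^\tau}|X_t-x-\tau J^\tau_t|+\E\Big|\frac{\alpha_n}{\alpha_0}-Z^\tau_n\Big|\\
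&+\E\big|e^{\hat g+h(T-n)}\E_0U(X_T+H)+\tau e^{-y_0^\tau}\big| .
\end{align*}

\begin{theorem}\label{T3}
Assume (A1)--(A5).
\begin{enumerate}
\item[(i)] Suppose that $H=0$ or, more generally, that the jumps of $J^\tau$ are bounded uniformly in $\tau\in[a,b]$. Then
\[
\mathcal E(T,x,\tau_T(x))\le C\,T^{-1/2}\qquad\text{for all }x\in\R\text{ and }T\ge T_0 .
\]
Here $C$ and $T_0$ depend only on the market, $a$, $b$, $n$, $\|H\|_\infty$ and the bound on the jumps.
\item[(ii)] For every bounded $\F_n$-measurable $H$, if $T_i\to\infty$ and $\tau_{T_i}(x_i)\to\tau$, then $\mathcal E(T_i,x_i,\tau)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i) put $\tau=\tau_T$. We drop the superscript $\tau$ from $J$ and $y$. Define the random concave function
\[
V(z)=\min_g e^{\hat g-g-v_n}(z-F_n(g)).
\]
It satisfies
\begin{equation}\label{V}
V(f_n(g))=-e^{\hat g-g-v_n}F_n'(g),\qquad V'(f_n(g))=e^{\hat g-g-v_n}.
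\end{equation}
Let $z^*=X_n+H$. By \eqref{foc},
\[
V(z^*)=e^{\hat g+h(T-n)}\E_nU(X_T+H),\qquad Y:=V'(z^*)=e^{\hat g+h(T-n)}\alpha_n .
\]
By concavity, $\E V(X'_n+H)\le\E V(z^*)$ whenever $X'_0=x$ and $\alpha X'$ is a supermartingale.

Our candidate for $z^*$ is $\bar z=f_n(\bar L)$, where $\bar L=\hat g+J_n+H/\tau$. By \eqref{V} and \eqref{y}, $\bar Y:=V'(\bar z)=e^{-y_0}Z_n^\tau$. Consider the gap
\[
\Theta(z)=V(\bar z)+\bar Y(z-\bar z)-V(z).
\]
Since $V'(z)=\bar Y\exp(\bar L-f_n^{-1}(z))$ and $a\le f_n'\le2b$,
\begin{equation}\label{gap}
c\,\bar Y\psi(z-\bar z)\le\Theta(z)\le C\,\bar Y(z-\bar z)^2e^{|z-\bar z|/a}.
\end{equation}
As $X$ is a $\Q^\tau$-supermartingale, every $X'$ as above gives
\begin{equation}\label{test}
\E\Theta(z^*)\le\E\big[V(\bar z)+\bar Y(x+H-\bar z)\big]-\E V(X'_n+H).
\end{equation}
If $X'$ is a $\Q^\tau$-martingale, the right side equals $\E\Theta(X_n'+H)$.

\smallskip\noindent\emph{Case (i).}
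By Lemma \ref{Lexp}, $|J_n|+[J]_n$ has an exponential moment under $\Q^\tau$. Take
\[
X'=x+\int u'(T,g_T+J_-)\,dJ .
\]
The measure proportional to $\alpha_n\Pb$ has finite entropy with respect to $\Q^\tau$, because $J$ is a supermartingale under it. So $[J]_n$ is integrable under both measures, and $X'$ is a martingale under both. By \eqref{flat}, It\^o's formula and the bound $|u''(T,\cdot)|\le C\eps$,
\[
|\bar z-X_n'-H|\le C\eps(1+|J_n|+[J]_n).
\]
For large $T$, \eqref{gap} and \eqref{test} give $\E\Theta(z^*)\le C\eps^2$. Moreover, \eqref{flat} shows that
\begin{equation}\label{rest}
\E\big[\bar Y|\bar z-x-H-\tau J_n|\big]+\E|V(\bar z)+\tau\bar Y|
\end{equation}
is at most $C\eps$.

\smallskip\noindent\emph{Case (ii).}
By \eqref{flat}, $f_n(\hat g+y)-x\to\tau y$ and $F_n'(\hat g+y)\to\tau$, locally uniformly in $y$. So \eqref{rest} tends to zero by dominated convergence. The first term on the right of \eqref{test} therefore tends to $-\tau\E\bar Y$.

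Take $X'=x+\tau J'$, where $J'$ is a gains process bounded below. Then $f_n^{-1}(X_n'+H)-\hat g$ is bounded below and tends to $J_n'+H/\tau$. By \eqref{V} and bounded convergence,
\[
\E V(X'_n+H)\to-\tau\E e^{-J_n'-H/\tau-v_n}.
\]
By (D), this limit can be made arbitrarily close to $-\tau\E\bar Y$. Hence $\E\Theta(z^*)\to0$.

\smallskip\noindent\emph{Conclusion.}
By \eqref{gap},
\[
\E[\bar Y|z^*-\bar z|]\le C\big(\E\Theta(z^*)\big)^{1/2}+C\,\E\Theta(z^*).
\]
With \eqref{rest}, this controls $\E^{\Q^\tau}|X_n-x-\tau J_n|$. The process $X-x-\tau J$ is a $\Q^\tau$-supermartingale starting at zero, so its $L^1$ norm at any $t\le n$ is at most twice that at $n$. This settles the first term of $\mathcal E$.

Next, $|V(z^*)-V(\bar z)|\le\bar Y|z^*-\bar z|+\Theta(z^*)$. With \eqref{rest}, this settles the third term.

Finally, \eqref{V} and $f_n'\ge a$ give $a|Y-\bar Y|\le|V(z^*)-V(\bar z)|$. Since $\alpha_n/\alpha_0=Y/\E_0Y$ and $Z^\tau_n=\bar Y/\E_0\bar Y$, the second term is at most $2\E[e^{y_0}|Y-\bar Y|]$. The proof is complete.
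\end{proof}

\begin{remark}\rm
The estimate passes to the strategies. Let $\pi$ be the optimal strategy and let $J^\tau=\int\vartheta^\tau dR$. Burkholder's weak-type inequality for the square function \cite{B}, applied to the supermartingale $X-x-\tau J^\tau$, gives
\[
\Q^\tau\Big(\int_0^n|\sigma_t^\top(\pi_t-\tau\vartheta^\tau_t)|^2dt>r^2\Big)\le\frac{C\,\mathcal E(T,x,\tau)}{r},\qquad r>0.
\]
In the models of Proposition \ref{Pcheck}, part (i) applies to every bounded $H$ if $\eta=0$. If $\sigma''=0$, it applies to every bounded $H$ not depending on $W'$.
\end{remark}

\begin{remark}\rm
The number $\hat g$ does not depend on $H$. Apply (ii) to the liabilities $0$ and $H-r$, for constants $r$, and use monotonicity in $r$. It follows that the utility indifference price of $H$, given $\F_0$, converges in probability to the exponential one, $\tau(y_0^\tau-v_0-hn)$.
\end{remark}

\section{Pure jump model}

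We now take the pure jump model of \cite{SST} with constant coefficients. There is one asset and one Poisson process, $\sigma=0$, $\mu\ne0$ and $\mu/\eta<\nu$. The filtration still contains a scalar Brownian motion $W$. Put $\kappa=1-\mu/(\eta\nu)$ and $\ell=-\log\kappa$. Then $v=0$ and
\[
\vartheta=\ell/\eta,\qquad G_t=\ell(N_t-\kappa\nu t),\qquad Z^*_t=\kappa^{N_t}e^{(1-\kappa)\nu t},\qquad s^2=\kappa\nu\ell^2 .
\]
Conditions (A2)--(A4) hold, and (A5) fails because $G_t$ lives on a lattice. The turnpike survives for pure investment, but a liability can destroy it.

\begin{proposition}
(a) Assume (A1) and $H=0$. For $T\ge1$ and $t\le T/2$, the optimal strategy satisfies
\[
|\pi_t-\tau_T\vartheta|\le C(1+t+|G_{t-}|)\,T^{-1/2}.
\]
(b) There are a smooth $U$ satisfying (A1), with $\tau_T(x)\to1$, and a bounded $\F_2$-measurable $H$, such that $X_2-x$ does not converge in probability to $J^1_2$ as $T\to\infty$.
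\end{proposition}

\begin{proof}
(a) Let $X_t=\E^\Q_tf(g+G_T)$, with $g$ chosen so that $X_0=x$. This is a wealth process with bounded strategy. Since $U'(X_T)$ is proportional to $Z^*_T$, it is optimal. By Lemma \ref{Lclt}, $|g-g_T|\le C$.

Let $N'$ be Poisson with mean $\bar m=\kappa\nu(T-t)$, and let $\upsilon$ be independent and uniform on $[0,1]$. Computing the jump of $X$ gives
\[
\pi_t=\vartheta\,\E f'\big(z+\ell(N'+\upsilon-\bar m)\big)\big|_{z=g+G_{t-}}.
\]
By the local limit theorem, $N'+\upsilon-\bar m$ is within $C\bar m^{-1/2}$ of $\sqrt{\bar m}\,\zeta$ in total variation. So $\pi_t=\vartheta\,u'(T-t,g+G_{t-})+O(T^{-1/2})$. The derivative bounds on $u$ give the claim.

(b) Let $U'(x)=e^{-x}\Pi(x)$, where $\Pi$ is smooth, positive, nonconstant and $|\ell|$-periodic, with $|\Pi'|\le\Pi/2$. Then $f(g)-g$ is bounded, so $\tau_T\to1$.

Let $H=1_{\{N_1=0\}}H'$, where $H'$ is a function of $W_2-W_1$ with uniform law on $[0,|\ell|]$. Choose $z_0,z_1$ such that $K=z_01_{\{N_1=0\}}+z_11_{\{N_1>0\}}$ has $\Q$-mean zero and $\E e^{-z_0-H'}=e^{-z_1}$. The claim $K$ is replicable on $[0,1]$, and $e^{-K-H}$ is proportional to an element of $\mathcal D_{0,2}$. Hence $J_2^1=G_2+K$.

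Put $x_T=x-\ell\kappa\nu T$. Since $U(z+\ell)=\kappa U(z)$, we have
\[
U'(x+G_T+z)=\kappa^{N_T}U'(x_T+z).
\]
For $T\ge2$, the optimal wealth is therefore $x+G+K^T$, where $K^T$ is the gains process on $[0,2]$ that maximizes $\E^\Q U(x_T+K^T_2+H)$. By the same scaling, $K^T$ is periodic in $T$.

If $K_2^T$ converged to $K$, it would thus equal $K$ for all $T\ge2$. Then $U'(z+K+H)$ would be proportional to an element of $\mathcal D_{0,2}$ for every $z\in\R$. All martingale measures give $N$ the same law, so $\E U'(z+z_0+H')=U'(z+z_1)$. This reads
\[
\Pi(z+z_1)=\E\big[e^{z_1-z_0-H'}\,\Pi(z+z_0+H')\big],\qquad z\in\R .
\]
The right side is an average of $\Pi$ over a full period, with positive weights. Taking $z+z_1$ at a maximum of $\Pi$ shows that $\Pi$ is constant, a contradiction.
\end{proof}

\section{Utilities with exponential tails}

The risk tolerance $\tau_T$ can be computed in the limit when $U$ has exponential tails. Let $\Phi$ be the standard normal distribution function.

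\begin{proposition}\label{Ptails}
Assume (A1), and suppose that the limits $\tau_\pm=\lim_{x\to\pm\infty}-x/\log U'(x)$ exist. Let $c^*$ be the unique root of
\[
\tau_+\E(c^*+\zeta)^+=\tau_-\E(c^*+\zeta)^- .
\]
Then, for every $x$ and every $s>0$,
\[
\tau_T(x)\longrightarrow\tau^*=\tau_+\Phi(c^*)+\tau_-\Phi(-c^*).
\]
If $\tau_+\ne\tau_-$, then in the Black--Scholes model with $\mu\ne0$ and $H=0$,
\[
\liminf_{T\to\infty}\sqrt T\;\E^\Q|X_1-x-\tau_TG_1|>0 .
\]
In particular, the rate in Theorem \ref{T3}(i) cannot be improved.
\end{proposition}

\begin{proof}
As $r\to\infty$, $f(rz)/r\to f_\infty(z)=\tau_+z^+-\tau_-z^-$, with a bound linear in $|z|$. Hence $g_T/(s\sqrt T)\to c^*$. Gaussian integration by parts gives
\[
\tau_T=\frac{\E[\zeta f(g_T+s\sqrt T\zeta)]}{s\sqrt T}\to\E[\zeta f_\infty(c^*+\zeta)]=\tau^* .
\]
In the same way, $s\sqrt T\,u''(T,g_T)\to(\tau_+-\tau_-)\Phi'(c^*)$.

In the Black--Scholes model, $X_t=u(T-t,g_T+G_t)$. By Taylor's formula,
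\[
\sqrt T\,(X_1-x-\tau_TG_1)\to\frac{(\tau_+-\tau_-)\Phi'(c^*)}{2s}\,(G_1^2-s^2)\quad\text{a.s.}
\]
Fatou's lemma concludes the proof.
\end{proof}

The number $-c^*$ is the Gaussian expectile \cite{NP} of level $\tau_+/(\tau_++\tau_-)$. For $U(x)=-e^{-x}-e^{-2x}$ we have $\tau_+=1$ and $\tau_-=1/2$. This gives $c^*\approx-0.276$ and $1/\tau^*\approx1.44$. In every market satisfying (A2)--(A5), this investor hedges and prices bounded claims, in the long-horizon limit, with that risk aversion.

\begin{remark}\rm
The backward component of the system in \cite{SST} is $Y=(U')^{-1}(\alpha)-X$. Assume (A1)--(A5) and $H=0$, and suppose that $-U'/U''$ has limits $\tau_\pm$ at $\pm\infty$. Since $-\log\alpha_0=hT+O(\sqrt T)$, Theorem \ref{T3} gives
\[
Y_t-Y_0\to(\tau_+-\tau^*)G_t+\tau_+(v_t-v_0-ht)\quad\text{in probability.}
\]
So if $\tau_+\ne\tau_-$, the backward component stays random in the limit even for constant coefficients.
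\end{remark}

\begin{remark}\rm
In general $\tau_T$ has no limit. If $f(0)=0$ and $f'(g)=2+\sin\log\log(3+g^2)$, then $g_T(0)=0$ and $\tau_T(0)=2+\sin\log\log T+o(1)$. At every large horizon this investor is nearly exponential, but her risk tolerance keeps oscillating between $1$ and $3$.
\end{remark}

\section{Appendix}

\begin{lemma}\label{Lloc}
Let $\mathcal A\subset\F_t$ be a $\sigma$-field. For $r\ge t$, let $\mathcal G_r$ be generated by $\mathcal A$ and the increments of $(W,N)$ on $[t,r]$. Suppose that $R-R_t$ is $(\mathcal G_r)$-adapted on $[t,T]$. Let $\Upsilon(Z)$ be either $\tilde U(yZ)$, or $Z(\log Z+\xi)$ with $\xi$ bounded and $\mathcal G_T$-measurable. Then $I=\essinf_{Z\in\mathcal Z_{t,T}}\E_t\Upsilon(Z)$ is $\mathcal A$-measurable, and the infimum may be restricted to $\mathcal G_T$-measurable $Z$.
\end{lemma}

\begin{proof}
By pasting with $Z^0$, it suffices to consider $Z$ with bounded conditional entropy. Let $Z'=\E[Z|\mathcal G_T]$. Since $R-R_t$ has bounded jumps, it is a $(\mathcal G_r)$-local martingale under $Z'\Pb$. By independence of increments, $(\mathcal G_r)$-martingales under $\Pb$ are $(\F_r)$-martingales. Hence $Z'\in\mathcal Z_{t,T}$. By Jensen's inequality,
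\[
\E_t\Upsilon(Z')=\E[\Upsilon(Z')|\mathcal A]\le\E[\Upsilon(Z)|\mathcal A].
\]
Let $I'$ be the restricted infimum, which is $\mathcal A$-measurable. The family $\E_t\Upsilon(Z)$ is directed downwards, so $I\le I'\le\E[I|\mathcal A]$. As $I$ is bounded, $I=I'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pstat}]
For $\varphi\in L^\infty(\lambda)$, define
\[
\mathcal T\varphi(\Xi_0)=\essinf_{Z\in\mathcal Z_{0,1}}\E_0[Z(\log Z+\varphi(\Xi_1))].
\]
By Lemma \ref{Lexp}, the minimizer is $Z^\varphi=\exp(\mathcal T\varphi(\Xi_0)-\varphi(\Xi_1)-J_1^\varphi)$. The map $\mathcal T$ is monotone and commutes with constants, and $0\le\mathcal T0\le C_0$. So $\varphi_n=\mathcal T^n0$ satisfies $\varphi_n\le\varphi_{n+1}\le\varphi_n+C_0$. Let $\underline\varphi_n$ and $\overline\varphi_n$ be the essential infimum and supremum of $\varphi_n$.

We first bound the oscillation. By the entropy inequality and (A3),
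\[
\underline\varphi_n+C_0\ge\underline\varphi_{n+1}\ge\log c_0-\log\int e^{-\varphi_n}d\lambda .
\]
Hence $\lambda(\varphi_n\le\underline\varphi_n+C)\ge c$. The conditional probability that $\Xi_1$ falls in this set is bounded below under $\Pb$, by (A3). It is then bounded below under $Z^0_1\Pb$, because $\E_0[1/Z_1^0]\le C$. Testing with $Z^0$ gives
\[
\overline\varphi_n\le\overline\varphi_{n+1}\le C_0+\overline\varphi_n-c\,(\osc\varphi_n-C)^+ .
\]
Thus $\sup_n\osc\varphi_n<\infty$.

Next let $\osc\varphi\le C$. Since $J^\varphi$ is admissible, $\E_0[Z_1^0\log Z^\varphi]\ge-C$. Since $(\log^+z)^2\le z$, we also have $\E_0[Z_1^0\log^+Z^\varphi]\le C$. By the Cauchy--Schwarz inequality, $\E_0|\log Z^\varphi|^{1/2}\le C$. So $\Pb(Z^\varphi<\delta\,|\F_0)\le c_0/4$ for some fixed $\delta>0$, and (A3) gives
\begin{equation}\label{doeb}
\E_0[Z^\varphi1_B(\Xi_1)]\ge\delta c_0/4\qquad\text{whenever }\lambda(B)\ge1/2 .
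\end{equation}
For two such functions $\varphi,\varphi'$, put $\chi=\varphi-\varphi'$. Then
\[
\E_0[Z^\varphi\chi(\Xi_1)]\le(\mathcal T\varphi-\mathcal T\varphi')(\Xi_0)\le\E_0[Z^{\varphi'}\chi(\Xi_1)].
\]
Splitting the range of $\chi$ at its midpoint and using \eqref{doeb}, we get $\osc(\mathcal T\varphi-\mathcal T\varphi')\le(1-c)\osc\chi$. So $\varphi_n$ converges modulo constants to some $v$ with $\mathcal Tv=v+h$.

Let $G$ and $y$ be the processes of Lemma \ref{Lexp} for $\xi=v(\Xi_1)$. Put $v_t=y_t-h(1-t)$ on $[0,1]$, and repeat the same functionals on every period. This gives the formula for $Z^*$.

Property \eqref{doeb} with $\varphi=v$ is the first claim in (b). It implies $\osc\mathcal P\chi\le(1-c)\osc\chi$, and hence geometric convergence to an invariant law $\lambda^*$. This law is equivalent to $\lambda$ because the transition laws are.

Finally, $h$ is the $\lambda^*$-mean of $\E_0[Z_1^*\log Z_1^*]$. It is positive, since $Z^*_1=1$ would force $\mu=0$. If $G\equiv0$, then $\E Z_n^*=1$ for all $n$ would force $h=0$. So $G\not\equiv0$.
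\end{proof}

\begin{proof}[Proof of Proposition \ref{Pcheck}]
Consider Lemma \ref{Lexp} with $\xi$ not depending on $W'$, and write $J=\int\theta\,dR$. Let $(\mathcal G_t)$ be generated by $\Xi_0$, $W''$ and $N$. By Lemma \ref{Lloc}, the bounded semimartingale $y$ is $(\mathcal G_t)$-adapted. Its martingale part is thus $\int z\,dW+\sum_j\int\Psi^jd\tilde N^j$, where $z$ and $\Psi^j$ are $(\mathcal G_t)$-predictable, $\Psi^j$ is bounded, and $z$ has no component along $W'$.

By \eqref{y}, the Girsanov kernels of $\bar Z$ are $-(\sigma^\top\theta+z)$ and $e^{-\theta\cdot\eta^j-\Psi^j}$. The martingale condition therefore reads
\begin{equation}\label{focexp}
\mu-\sigma(\sigma^\top\theta+z)+\textstyle\sum_j\nu_j\eta^j\big(e^{-\theta\cdot\eta^j-\Psi^j}-1\big)=0 .
\end{equation}
The left side is the gradient in $\theta$ of a strictly concave function. So the equation determines $\theta$, which is $(\mathcal G_t)$-predictable.

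If $\sigma''=0$, then $\sigma z=0$. Subtract \eqref{focexp} from \eqref{mart} and multiply by $\theta$. With $x_j=\theta\cdot\eta^j$, we get
\[
|\sigma^\top\theta|^2+q\cdot\sigma^\top\theta+\textstyle\sum_j\nu_jx_j\big(\kappa^j-e^{-x_j-\Psi^j}\big)=0 .
\]
The first two terms together are bounded below. Each term of the sum is bounded below and tends to $+\infty$ as $|x_j|\to\infty$, uniformly. Hence the jumps $x_j$ of $J$ are bounded. Taking $\xi=v(\Xi_1)$ gives (A4), which is trivial when $\eta=0$.

It remains to prove (A5). Take $\xi=v(\Xi_1)$, so that $\theta=\vartheta$. Given $\mathcal G_1$, the measure $\Q$ only adds a deterministic drift to $W'$. So $G_1$ is conditionally Gaussian with variance $\Sigma=\int_0^1|\sigma'^\top\vartheta|^2dt$, while $\Xi_1$ is $\mathcal G_1$-measurable.

Since $G\not\equiv0$, there are $\delta>0$ and a set $E_0$ of positive measure such that $\Q(\delta\le\Sigma\le1/\delta\,|\F_0)\ge\delta$ on $\{\Xi_0\in E_0\}$. When $\delta\le\Sigma\le1/\delta$, the conditional density of $G_1$ is bounded below on a unit interval starting at its mean. By Proposition \ref{Pstat}(b), $\Q(\Xi_{m-1}\in E_0|\F_0)\ge\lambda^*(E_0)/2$ for large $m$. Applying the previous observation to the period $[m-1,m]$ gives (A5), with $\ell=1$.
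\end{proof}

\begin{thebibliography}{99}
\bibitem{BZ} B. Bian and H. Zheng, Turnpike property and convergence rate for an investment model with general utility functions, \emph{J. Econom. Dynam. Control} 51 (2015).
\bibitem{B} D. L. Burkholder, Martingale transforms, \emph{Ann. Math. Statist.} 37 (1966).
\bibitem{Rates} \emph{Convergence rates for portfolio turnpikes in stochastic factor models}, preprint, arXiv:2512.00346.
\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.
\bibitem{DRB} P. Dybvig, L. C. G. Rogers and K. Back, Portfolio turnpikes, \emph{Rev. Financ. Stud.} 12 (1999).
\bibitem{E} L. C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, \emph{Proc. Roy. Soc. Edinburgh A} 111 (1989).
\bibitem{FI} A. Fromm and P. Imkeller, Utility maximization via decoupling fields, \emph{Ann. Appl. Probab.} 30 (2020).
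\bibitem{GR} P. Grandits and T. Rheinl\"ander, On the minimal entropy martingale measure, \emph{Ann. Probab.} 30 (2002).
\bibitem{GKRX} P. Guasoni, C. Kardaras, S. Robertson and H. Xing, Abstract, classic, and explicit turnpikes, \emph{Finance Stoch.} 18 (2014).
\bibitem{HHIRZ} U. Horst, Y. Hu, P. Imkeller, A. R\'eveillac and J. Zhang, Forward-backward systems for expected utility maximization, \emph{Stochastic Process. Appl.} 124 (2014).
\bibitem{HR} G. Huberman and S. Ross, Portfolio turnpike theorems, risk aversion, and regularly varying utility functions, \emph{Econometrica} 51 (1983).
\bibitem{KS} D. Kramkov and M. S\^irbu, On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets, \emph{Ann. Appl. Probab.} 16 (2006).
\bibitem{LZ} G. Liang and T. Zariphopoulou, Representation of homothetic forward performance processes in stochastic factor models via ergodic and infinite horizon BSDE, \emph{SIAM J. Financial Math.} 8 (2017).
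\bibitem{MZ} M. Musiela and T. Zariphopoulou, Portfolio choice under space-time monotone performance criteria, \emph{SIAM J. Financial Math.} 1 (2010).
\bibitem{NP} W. Newey and J. Powell, Asymmetric least squares estimation and testing, \emph{Econometrica} 55 (1987).
\bibitem{OZ} M. Owen and G. \v Zitkovi\'c, Optimal investment with an unbounded random endowment and utility-based pricing, \emph{Math. Finance} 19 (2009).
\bibitem{SST} M. Santacroce, P. Siri and B. Trivellato, Forward backward SDEs systems for utility maximization in jump diffusion models, arXiv:2302.08253.
\bibitem{ST} M. Santacroce and B. Trivellato, Forward backward semimartingale systems for utility maximization, \emph{SIAM J. Control Optim.} 52 (2014).
\bibitem{X} H. Xing, Stability of the exponential utility maximization problem with respect to preferences, \emph{Math. Finance} 27 (2017).
\end{thebibliography}

\end{document}
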